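# THE OVERLAP NEEDED BY MULTI-STEP MODULUS-BASED SYNCHRONOUS MULTISPLITTING ITERATION METHODS FOR $H_+$-MATRIX LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step modulus-based synchronous multisplitting method saves a synchronization because each processor repeats part of its neighbours' work. We ask how many layers $\delta$ of unknowns a processor must receive in order to profit from $s$ sweeps between synchronizations. Let the system matrix be an $H_+$-matrix, let its diagonal be the parameter matrix, and let the splittings be H-compatible and keep that diagonal. In the worst case, one iteration is then worth $\min\{s,\delta\}$ Jacobi steps. If the comparison matrix is symmetric and its Jacobi spectral radius tends to one, we prove that the worst-case value on $\ell\ge2$ processors is

$$\min\Big\{s,\ \delta\coth\frac{\ln \ell}{2\delta}\Big\},$$

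up to a factor $1+O((\ln\ell)^{-1/2})$ that is uniform in $s$ and $\delta$. For such problems and $s\gg\ln\ell\gg1$, about $\sqrt{s\ln\ell/2}$ layers are therefore sufficient, and in the worst case necessary.

*Mathematics subject classification:* 65F10, 65N55, 68W10, 90C33.

*Key words:* Linear complementarity problem, Modulus-based method, Matrix multisplitting, Overlap, Convergence rate.

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0;$$

see [8] for its theory and applications. Bai [1] derived the modulus-based matrix splitting methods from an equivalent fixed-point equation. Their parallel versions are the modulus-based synchronous multisplitting (**MSM**) methods of Bai and Zhang [2] and the two-stage methods of [3].

In order to communicate less often, Zhang [17] let each processor perform two sweeps between synchronizations, and proved that this two-step (**TMSM**) method converges for $H_+$-matrices. Other work has enlarged the admissible parameters and splittings of the MSM and TMSM methods; see, e.g., [9, 18].

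The saving has a price. The second sweep needs half-step values that belong to other processors. These values are recomputed locally, so a processor must receive two layers of unknowns instead of one. With $s$ sweeps it must receive $s$ layers, as in the matrix powers kernels of [10]. There are fewer messages, but the amount of data per sweep does not fall. This suggests the following question.

*If a processor receives only $\delta$ layers, how many of its $s$ sweeps remain useful?*

Let $\rho_J$ be the Jacobi spectral radius of the comparison matrix of $A$. As in [17], the errors are bounded by the powers of a nonnegative matrix. Its spectral radius $\lambda$ bounds the convergence factor for every $q$ and every initial vector, and is attained when $A$ is an M-matrix. We call

$$\Gamma=\frac{1-\lambda}{1-\rho_J}$$

the *gain*. When $\lambda$ and $\rho_J$ are close to one, it is approximately the number of Jacobi steps that one iteration replaces. Suppose that the parameter matrix is $\mathrm{diag}(A)$ and that the splittings are H-compatible and keep the diagonal of $A$, as the Jacobi and Gauss–Seidel splittings do. Our answer has three parts.

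(i) For general $H_+$-matrices, $\lambda\le\rho_J^{\min\{s,\delta\}}$, and equality can occur with two processors. In this class all $s$ layers are needed.

(ii) Let the comparison matrix be symmetric, and let each unknown be updated by at most $\nu$ processors. Then $1/\Gamma\le 1/s+\nu/\delta^2+(1-\rho_J)$.

(iii) For the same matrices, the true dependence on $\nu$ is logarithmic. As $\rho_J\to1$, the worst-case gain on $\ell$ processors is $\min\{s,\delta\coth(\ln\ell/(2\delta))\}$, up to a factor $1+O((\ln\ell)^{-1/2})$ uniform in $s$ and $\delta$.

Part (i) is elementary and serves as a baseline. Part (iii) is the main result.

Multisplittings with several local steps go back to Bru, Elsner and Neumann [5]. The closest work on overlap concerns linear systems and the restricted additive Schwarz method [6], which corresponds to $s=\infty$. The algebraic theory of Frommer and Pohl [11] and of Frommer and Szyld [12] gives convergence and comparison theorems, but no rate in terms of $\delta$. Shin, Zavala and Anitescu [14] bound the convergence factor for positive definite systems with exact local solves. Their bound decays exponentially in $\delta$, but its prefactor contains the reciprocal of the smallest eigenvalue. A term $\delta^{-2}$ is classical in condition number estimates for the symmetric additive Schwarz method [15], with constants polynomial in the overlap multiplicity. To our knowledge, the law in (iii) is new even for linear systems.

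That symmetric random walks cannot travel fast without volume growth is due to Varopoulos [16] and Carne [7]. Gouëzel, Mathéus and Maucourant [13], building on work of Ledrappier, proved a sharp form for walks on groups, in which the hyperbolic tangent appears. We borrow their symmetrization and convexity argument. The work here consists in applying it to the Perron vector of a nonsymmetric multisplitting operator with finitely many sweeps, and in constructing extremal partitions.

Section 2 collects notation and two lemmas, and Section 3 describes the method. The convergence rates are proved in Section 4 and their sharpness in Section 5. Section 6 contains concluding remarks.

## 2. Notations and Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise. We write $\mathbf 1$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $a_+=\max\{a,0\}$.

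The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. An M-matrix has nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an M-matrix. In this case LCP$(q,A)$ has a unique solution $z_*$, and we put

$$D=\mathrm{diag}(A),\qquad J=D^{-1}|D-A|,\qquad \rho_J=\rho(J)<1 .$$

We say that $\langle A\rangle$ is *symmetrizable* if $X\langle A\rangle$ is symmetric for some positive diagonal matrix $X$. A splitting $A=M-N$ is H-compatible if $\langle A\rangle=\langle M\rangle-|N|$. For an $H_+$-matrix this forces $m_{ii}\ge a_{ii}$.

We use the following standard facts [4]. A matrix with nonpositive off-diagonal entries that dominates an M-matrix is an M-matrix. Principal submatrices of an M-matrix $C$ are M-matrices, and $C^{-1}\ge\mathrm{diag}(C)^{-1}$. A matrix whose comparison matrix is an M-matrix is nonsingular.

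**Lemma 2.1** ([1]). *Let $A=M-N$, let $\Omega$ be a positive diagonal matrix, and let $\gamma>0$. If $z_*$ solves LCP$(q,A)$, then $x_*=\frac\gamma2\big(z_*-\Omega^{-1}(Az_*+q)\big)$ satisfies*

$$(\Omega+M)x_*=Nx_*+(\Omega-A)|x_*|-\gamma q,\qquad z_*=\gamma^{-1}(|x_*|+x_*). \tag{2.1}$$

For a symmetric matrix $(\eta_{ij})$ and vectors $\theta,\phi$, summation by parts gives

$$\sum_{i<j}\eta_{ij}(\theta_i-\theta_j)(\phi_i-\phi_j)=\sum_i\phi_i\sum_j\eta_{ij}(\theta_i-\theta_j). \tag{2.2}$$

The next lemma is the convexity step of [13].

**Lemma 2.2.** *Let $\delta,\Phi,\Lambda>0$. Suppose that finitely many numbers $\alpha_j\ge0$ and $v_j\in[0,1)$ satisfy*

$$\sum_j\alpha_jv_j\ge\delta\Phi,\qquad \sum_j2\alpha_jv_j\operatorname{artanh}v_j\le\Lambda\Phi .$$

*Then $\sum_j\alpha_j\ge\Phi\,\delta\coth(\Lambda/(2\delta))$.*

*Proof.* Put $V=\sum\alpha_j$ and $\bar v=V^{-1}\sum\alpha_jv_j$. The function $v\operatorname{artanh}v$ is convex, so $2V\bar v\operatorname{artanh}\bar v\le\Lambda\Phi$. Since $V\bar v\ge\delta\Phi$, we get $\bar v\le\tanh(\Lambda/(2\delta))$. The assertion follows from $V\ge\delta\Phi/\bar v$. $\square$

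## 3. The Multi-Step Modulus-Based Multisplitting Iteration Method

Let $E_1,\dots,E_\ell$ be nonnegative diagonal matrices with sum $I$, and let $S_k=\{i:(E_k)_{ii}>0\}$. The graph of $A$ has an arc from $i$ to $j$ when $a_{ij}\ne0$. Let $d_k(j)$ be the length of a shortest path from $S_k$ to $j$, or $\infty$ if there is none.

Fix positive integers $s$ and $\delta$. Processor $k$ updates the unknowns in a *working set*

$$W_k\supseteq\{j: d_k(j)<\delta\}.$$

The working sets are *minimal* if equality holds. The processor then reads only unknowns with $d_k(j)\le\delta$, that is, $\delta$ layers outside $S_k$. Let $\Pi_k$ be the diagonal projector onto $W_k$. The *multiplicity* $\nu\le\ell$ is the largest number of working sets that contain a common index.

Let $A=M_{k,t}-N_{k,t}$ be splittings for $1\le k\le\ell$ and $1\le t\le s$.

**Method 3.1.** (The $s$-step MSM iteration method of depth $\delta$)

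Step 1. *Start from any $x^{(0)}\in\mathbb R^n$, with $m=0$.*

Step 2. *Processor $k$ puts $y^{(k,0)}=x^{(m)}$ and, for $t=1,\dots,s$, determines $y^{(k,t)}$ from*

$$\begin{cases}\Pi_k(\Omega+M_{k,t})y^{(k,t)}=\Pi_k\big[N_{k,t}y^{(k,t-1)}+(\Omega-A)|y^{(k,t-1)}|-\gamma q\big],\\ (I-\Pi_k)y^{(k,t)}=(I-\Pi_k)x^{(m)}.\end{cases}\tag{3.1}$$

Step 3. *The processors synchronize and form*

$$x^{(m+1)}=\sum_{k=1}^\ell E_ky^{(k,s)},\qquad z^{(m+1)}=\gamma^{-1}\big(|x^{(m+1)}|+x^{(m+1)}\big).$$

Step 4. *Unless $z^{(m+1)}$ is accurate enough, increase $m$ by one and repeat from Step 2.*

If every $W_k$ contains all indices, the cases $s=1$ and $s=2$ are the MSM and TMSM methods. In the experiments of [17], the matrices $M_{k,t}$ are diagonal outside the block $S_k$. With that choice, the TMSM method is also the case $s=\delta=2$ with minimal working sets.

## 4. Convergence Theorems

Throughout this section, $A$ is an $H_+$-matrix, all splittings are H-compatible, and $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_n)\ge D$. We put

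$$\kappa=\min_{i,k,t}\frac{2a_{ii}}{\omega_i+(M_{k,t})_{ii}}\in(0,1],\qquad K=(1-\kappa)I+\kappa J,\qquad \mu=\rho(K)=1-\kappa(1-\rho_J).$$

The number $\mu$ is the bound for one sweep given by [17, Theorem 4.1]. If $\Omega=D$ and all $M_{k,t}$ have diagonal $D$, then $\kappa=1$ and $\mu=\rho_J$.

Let $G_{k,t}$ be the inverse of the principal submatrix of $\Omega+\langle M_{k,t}\rangle$ on $W_k$, padded with zeros to order $n$. Define

$$\mathcal L_{k,t}=I-2G_{k,t}\langle A\rangle,\qquad \mathcal T=\sum_{k=1}^\ell E_k\mathcal L_{k,s}\cdots\mathcal L_{k,1},\qquad\lambda=\rho(\mathcal T).$$

For the TMSM method, $\mathcal T$ is the matrix $\mathcal L_{\rm TMSM}$ of [17]. Finally, for $0\le t\le\infty$, let

$$K_k=\Pi_kK\Pi_k,\qquad Z_{k,t}=\sum_{0\le j<t}K_k^j\,\Pi_k .$$

**Lemma 4.1.** *Method 3.1 is well defined, all $\mathcal L_{k,t}$ are nonnegative, and*

$$|x^{(m+1)}-x_*|\le\mathcal T\,|x^{(m)}-x_*|. \tag{4.1}$$

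*Moreover, there are matrices $R_k$ with*

$$\mathcal T=I-\sum_kE_kR_k(I-K),\qquad Z_{k,s}\le R_k\le Z_{k,\infty}. \tag{4.2}$$

*Proof.* Fix $k$ and $t$, omit these indices, and put $C=\Omega+\langle M\rangle$. By the hypotheses,

$$C-2\langle A\rangle=|N|+|\Omega-A|\ge O .$$

The matrix $C=\langle\Omega+M\rangle$ dominates $\langle A\rangle$ and is therefore an M-matrix. Hence (3.1) has a unique solution, and $G\ge\Pi\,\mathrm{diag}(C)^{-1}$.

Let $e$ and $e'$ be the errors before and after the sweep. Subtracting (2.1) from (3.1) and taking absolute values gives

$$\Pi C|e'|\le\Pi(C-2\langle A\rangle)|e| .$$

The vector $|e'|-|e|$ vanishes outside $W_k$, and $GC\Pi=\Pi$. Multiplication by $G$ therefore yields $|e'|\le\mathcal L|e|$. Furthermore,

$$\mathcal L=(I-\Pi)-G\Pi C(I-\Pi)+G(C-2\langle A\rangle)\ge O,$$

because $\Pi C(I-\Pi)\le O$. This proves (4.1).

Now write $\mathcal L_{k,t}=I-Q_t(I-K)$, where $Q_t=2\kappa^{-1}G_{k,t}D=Q_t\Pi_k\ge\Pi_k$. Then

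$$\mathcal L_{k,t}\cdots\mathcal L_{k,1}=I-R^{(t)}(I-K),\qquad R^{(t)}=Q_t+\mathcal L_{k,t}R^{(t-1)},\quad R^{(0)}=O .$$

A direct computation gives

$$Q_t+\mathcal L_{k,t}Z_{k,t-1}=Z_{k,t-1}+Q_tK_k^{t-1}\Pi_k\ge Z_{k,t},\qquad Q_t+\mathcal L_{k,t}Z_{k,\infty}=Z_{k,\infty}.$$

Since $\mathcal L_{k,t}\ge O$, induction shows that $Z_{k,t}\le R^{(t)}\le Z_{k,\infty}$. Take $R_k=R^{(s)}$. $\square$

**Theorem 4.1.** *Let $A$ be an $H_+$-matrix, let the splittings be H-compatible, and let $\Omega\ge D$. For every $q$ and $x^{(0)}$, the iterates $z^{(m)}$ of Method 3.1 converge to $z_*$, and*

$$\limsup_{m\to\infty}\|z^{(m)}-z_*\|^{1/m}\le\lambda\le\mu^{\min\{s,\delta\}}<1 .$$

*Proof.* Put $\tau=\min\{s,\delta\}$. For $\mu<\mu'<1$, the vector $v=(\mu'I-K)^{-1}\mathbf 1$ is positive and satisfies $Kv\le\mu'v$. A path of length $j<\delta$ that starts in $S_k$ stays in $W_k$, so $E_kK_k^j\Pi_k=E_kK^j$. By (4.2),

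$$\mathcal Tv\le v-\sum_{j<\tau}K^j(I-K)v=K^\tau v\le(\mu')^\tau v .$$

Let $\mu'\to\mu$ and use (4.1). $\square$

We remark that the gain can never exceed $2s$. Indeed, let $v\ge0$ be a Perron vector of $J$. Then $(\Omega+\langle M_{k,t}\rangle)v\ge Dv$, which gives $G_{k,t}Dv\le v$ and $\mathcal L_{k,t}v\ge(2\rho_J-1)v$. If $\rho_J\ge\frac12$, it follows that $\lambda\ge(2\rho_J-1)^s$. If $\rho_J<\frac12$, then $\Gamma\le2$. In both cases,

$$\Gamma\le2s. \tag{4.3}$$

From now on, $\langle A\rangle$ is symmetrizable. The similarity transformation with $(XD)^{1/2}$ makes $K$ symmetric, and it preserves $\lambda$, the nonnegativity of $\mathcal T$, and (4.2). We may thus assume that $K=K^T$.

Let $g\ge0$ be a nonzero vector with $\mathcal T^Tg=\lambda g$. Put $g_k=E_kg$ and $w=\sum_kR_k^Tg_k$. By (4.2),

$$(I-K)w=(1-\lambda)g\ge0,\qquad w\ge\sum_kZ_{k,s}g_k\ge g. \tag{4.4}$$

We scale $g$ so that $g^Tw=1$. The symmetry of $K$ then gives

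$$1-\lambda=w^T(I-K)w\ge(1-\mu)\|w\|^2 . \tag{4.5}$$

Our task is to bound $\|w\|$ from below. Define

$$b_k=\Pi_kK(I-\Pi_k)w,\qquad p_t=\sum_kg_k^TK_k^{t-1}b_k\quad(t\ge1).$$

One may read $p_t$ as the probability that a random walk started in one of the sets $S_k$ first leaves $W_k$ at step $t$. Let $\mathcal E_k$ be the set of pairs $i<j$ with $K_{ij}>0$ and at least one member in $W_k$. Since $Kw\le w$,

$$\sum_k\sum_{(i,j)\in\mathcal E_k}K_{ij}w_iw_j\le\sum_k\sum_{i\in W_k}w_i(Kw)_i\le\nu\|w\|^2. \tag{4.6}$$

**Lemma 4.2.** *We have $\sum_{t\ge1}p_t\le1$ and, for every real $T\in(0,s]$,*

$$\|w\|^2\ge\lambda T-\sum_{t\ge1}p_t\,(T-t)_+ . \tag{4.7}$$

*Proof.* By (4.4),

$$\Pi_kw=K_kw+b_k+(1-\lambda)\Pi_kg. \tag{4.8}$$

Put $\sigma_t=\sum_kg_k^TK_k^tw\ge0$, so that $\sigma_0=1$. Multiplying (4.8) by $g_k^TK_k^{t-1}$ and summing over $k$, we obtain

$$\sigma_{t-1}-\sigma_t=p_t+(1-\lambda)\,g^T\sum_kK_k^{t-1}g_k .$$

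This shows that $\sum p_t\le1$. By (4.4), the last terms for $t=1,\dots,s$ add up to at most $(1-\lambda)g^Tw=1-\lambda$. Hence $\sigma_t\ge\lambda-\sum_{j\le t}p_j$ for $0\le t\le s$. Using (4.4) once more,

$$\|w\|^2\ge\sum_{t<s}\sigma_t\ge\int_0^T\sigma_{\lfloor t\rfloor}\,dt\ge\lambda T-\sum_jp_j(T-j)_+ .\qquad\square$$

The first estimate is the more useful one when $\nu$ is small.

**Theorem 4.2.** *In addition to the hypotheses of Theorem 4.1, let $\langle A\rangle$ be symmetrizable. Then*

$$\lambda\le\frac1{1+(1-\mu)T_0},\qquad T_0=\Big(\frac1s+\frac\nu{\delta^2}\Big)^{-1}.$$

*Proof.* Fix $k$ and put $h=Z_{k,s}g_k$. By (4.4) we can write $h_i=\theta_iw_i$, with $0\le\theta_i\le1$ and $\theta_i=0$ outside $W_k$. For $\eta_{ij}=K_{ij}w_iw_j$ we have

$$\sum_j\eta_{ij}(\theta_j-\theta_i)=w_i(Kh)_i-h_i(Kw)_i .$$

This quantity is nonnegative for $i\in W_k\setminus S_k$, because $h-K_kh=g_k-K_k^sg_k$ and $Kw\le w$. Its sum over $i\notin W_k$ equals $h^Tb_k$. The vector

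$$\phi_i=\Big(\frac2\delta\min\{d_k(i),\delta\}-1+\theta_i\Big)_+$$

vanishes on $S_k$ and equals one outside $W_k$. Thus (2.2) gives

$$h^Tb_k\le\sum_{(i,j)\in\mathcal E_k}\eta_{ij}(\theta_i-\theta_j)(\phi_j-\phi_i).$$

For a pair in $\mathcal E_k$, put $x=|\theta_i-\theta_j|$. The truncated distance changes by at most one across the pair, so

$$(\theta_i-\theta_j)(\phi_j-\phi_i)\le x\,(2/\delta-x)_+\le\delta^{-2}.$$

Summing over $k$ and using (4.6), we find $\sum_{t\le s}p_t\le\nu\delta^{-2}\|w\|^2$. Now (4.7) with $T=s$ yields $\|w\|^2\ge s(\lambda-\nu\delta^{-2}\|w\|^2)$, that is, $\|w\|^2\ge\lambda T_0$. The assertion follows from (4.5). $\square$

The second estimate has the correct dependence on $\nu$.

**Theorem 4.3.** *In addition to the hypotheses of Theorem 4.1, let $\langle A\rangle$ be symmetrizable. Then, for every real $c\ge2$,*

$$1-\lambda\ge\Big(1-\frac1c\Big)\frac{(1-\mu)T_c}{1+(1-\mu)T_c},\qquad T_c=\min\Big\{s,\ \delta\coth\frac{\ln\nu+4c}{2\delta}\Big\}. \tag{4.9}$$

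*Proof.* Put $T=T_c/(1+\mathrm e^{-c})$. We shall prove that

$$\|w\|^2\ge T\Big(\lambda-\frac1{\mathrm ec}\Big). \tag{4.10}$$

Together with (4.5), this gives

$$1-\lambda\ge\frac{1-1/(\mathrm ec)}{1+\mathrm e^{-c}}\cdot\frac{(1-\mu)T_c}{1+(1-\mu)T}.$$

Since $T\le T_c$ and $\mathrm e^{-c}\le1/(\mathrm ec)$, the bound (4.9) follows.

In proving (4.10) we may assume that $\|w\|^2\le T$. Let

$$\xi=\mathrm e^{-c/T},\qquad\Phi=\sum_{t\ge1}p_t\xi^t,\qquad\Psi=\sum_{t\ge1}t\,p_t\xi^t .$$

The inequality $x_+\le\mathrm e^{x-1}$ gives $(T-t)_+\le\frac T{\mathrm ec}\,\mathrm e^c\xi^t$. By (4.7), it therefore suffices to show that $\Phi\le\mathrm e^{-c}$.

Suppose, on the contrary, that $\Phi>\mathrm e^{-c}$. Jensen's inequality for the weights $p_t\xi^t/\Phi$ gives

$$1\ge\sum_tp_t\ge\Phi\exp\Big(\frac{c\Psi}{T\Phi}\Big).$$

Consequently,

$$\Psi<T\Phi. \tag{4.11}$$

We derive a contradiction from Lemma 2.2. Introduce the vectors

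$$h_k=\sum_{t\ge0}\xi^tK_k^tg_k,\qquad y_k=(I-\Pi_k)w+\sum_{t\ge1}\xi^tK_k^{t-1}b_k .$$

The vector $h_k$ vanishes outside $W_k$, and

$$\Pi_k(h_k-\xi Kh_k)=g_k,\qquad\Pi_k(y_k-\xi Ky_k)=0, \tag{4.12}$$

$$\sum_kg_k^Ty_k=\Phi,\qquad\sum_kh_k^Ty_k=\Psi. \tag{4.13}$$

Iterating (4.8) shows that $0\le y_k\le w$. Next, we group the terms of $h_k$ into blocks of length $s$. Using (4.4), $K_kw\le w$ and $s\ge T$, we get

$$h_k\le\sum_{j\ge0}\xi^{js}K_k^{js}Z_{k,s}g_k\le\frac w{1-\xi^s}\le\frac w{1-\mathrm e^{-c}}. \tag{4.14}$$

Fix $k$, and write $h=h_k$ and $y=y_k$. Put $\eta_{ij}=\xi K_{ij}y_iy_j$. Let $\theta_i=h_i/y_i$ if $y_i>0$, and $\theta_i=0$ otherwise. We claim that

$$\sum_j\eta_{ij}(\theta_i-\theta_j)=(g_k)_i\,y_i\qquad(i\in W_k). \tag{4.15}$$

If $y_i=0$, both sides vanish. Let $y_i>0$. If $K_{ij}h_j>0$, then $j\in W_k$, and (4.12) gives $y_j\ge\xi K_{ji}y_i>0$. Hence $K_{ij}y_j\theta_j=K_{ij}h_j$ for all $j$. The left side of (4.15) thus equals $h_i(\xi Ky)_i-y_i(\xi Kh)_i$, and the claim follows from (4.12).

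Let $\varepsilon=\mathrm e^{-c}\Phi/(2\nu)$. To each $k$ and each $(i,j)\in\mathcal E_k$ we attach the numbers

$$\alpha=\eta_{ij}(\theta_i+\theta_j+2\varepsilon),\qquad v=\frac{|\theta_i-\theta_j|}{\theta_i+\theta_j+2\varepsilon}.$$

Sums of these numbers below extend over all $k$ and all such pairs. We need three estimates.

First, apply (2.2) and (4.15) with $\phi_i=(\delta-d_k(i))_+$. This vector equals $\delta$ on $S_k$, vanishes outside $W_k$, and changes by at most one across each pair. After summation over $k$ we obtain

$$\sum\alpha v\ge\delta\Phi. \tag{4.16}$$

Second, apply the same identities with $\phi_i=\ln(1+\theta_i/\varepsilon)$, which also vanishes outside $W_k$. The term of a pair is

$$\eta_{ij}(\theta_i-\theta_j)\ln\frac{\theta_i+\varepsilon}{\theta_j+\varepsilon}=2\alpha v\operatorname{artanh}v .$$

On the right side of (2.2), summed over $k$, the weights $(g_k)_i(y_k)_i$ have total mass $\Phi$. The concavity of the logarithm, (4.14) and $g^Tw=1$ yield

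$$\begin{aligned}\sum2\alpha v\operatorname{artanh}v&\le\Phi\ln\Big(1+\frac{\sum_kg_k^Th_k}{\varepsilon\Phi}\Big)\\&\le\Phi\ln\Big(1+\frac{2\nu\,\mathrm e^{3c}}{1-\mathrm e^{-c}}\Big)\le\Phi\,(\ln\nu+4c).\end{aligned} \tag{4.17}$$

Here we have also used $\Phi>\mathrm e^{-c}$ and $c\ge2$.

Third, (4.12) gives $\theta_i\sum_j\eta_{ij}=h_iy_i$ for every $i$. Since $\eta_{ij}\le K_{ij}w_iw_j$, it follows from (4.13), (4.6), (4.11) and $\|w\|^2\le T$ that

$$\sum\alpha\le\Psi+2\varepsilon\nu\|w\|^2<(1+\mathrm e^{-c})T\Phi=T_c\Phi. \tag{4.18}$$

By Lemma 2.2, however, (4.16) and (4.17) imply

$$\sum\alpha\ge\Phi\,\delta\coth\frac{\ln\nu+4c}{2\delta}\ge T_c\Phi .$$

This contradicts (4.18) and proves (4.10). $\square$

We add three comments.

(i) For $s=2$ and $\delta\ge2$, Theorem 4.1 gives the factor $\mu^2$ that is implicit in [17, Theorems 4.1 and 4.3]. Theorems 4.2 and 4.3 concern the range $s>\delta$, where that argument gives no credit for further sweeps.

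(ii) The bounds depend on the matrix and the partition only through $\mu$, $\delta$ and $\nu$. No regularity of the coefficients, the graph or the sets $S_k$ is assumed.

(iii) By (4.2), as $s\to\infty$ the matrix $\mathcal T$ tends to the restricted additive Schwarz iteration matrix of $\langle A\rangle$. Both theorems therefore hold with $s=\infty$ and $\mu=\rho_J$ for that method on symmetric M-matrices.

## 5. Sharpness Results

All matrices in the following examples are M-matrices, and for them $\lambda$ is an actual convergence factor. To see this, note that H-compatibility then forces $M_{k,t}=\langle M_{k,t}\rangle$. Take $q=-A\mathbf 1$, so that $x_*=\frac\gamma2\mathbf 1$, and start from $x^{(0)}=x_*+\mathbf 1$. A sweep maps a nonnegative error $e$ to exactly $\mathcal L_{k,t}e\ge0$. Hence $z^{(m)}-z_*=\frac2\gamma\mathcal T^m\mathbf 1$, whose root convergence factor is $\lambda$.

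By *Jacobi sweeps* we mean the choice $\Omega=M_{k,t}=D$. For it, $K=J$ and $R_k=Z_{k,s}$. In the examples, the sets $S_k$ form a partition, $E_k$ is the projector onto $S_k$, and the working sets are minimal.

**Example 5.1.** *Let $0<\rho_J<1$, $n=2\delta$, and $(Ax)_i=x_i-\rho_Jx_{i+1}$, with indices taken modulo $n$. Let $S_1=\{1,\dots,\delta\}$ and $S_2=\{\delta+1,\dots,2\delta\}$, and use Jacobi sweeps.*

If $s\le\delta$, then $\mathcal T=J^s$. If $s\ge\delta$, then $(\mathcal Tx)_\delta=\rho_J^\delta x_{2\delta}$ and $(\mathcal Tx)_{2\delta}=\rho_J^\delta x_\delta$. In view of Theorem 4.1, $\lambda=\rho_J^{\min\{s,\delta\}}$ in both cases. Thus Theorem 4.1 is sharp, and symmetrizability cannot be dropped from Theorems 4.2 and 4.3.

In the next example, every unknown carries one "height" for each processor. At least one of these heights is small, while each height drifts upwards along a random walk.

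**Example 5.2.** *Let $0<\rho_J<1$ and $\beta>1$, and let $L,p$ be positive integers with*

$$pL\ge\delta+\lfloor L/2\rfloor. \tag{5.1}$$

*Put $n_0=1$, $n_{j+1}=\lceil\beta n_j\rceil$ and $\ell'=2(n_0+\dots+n_{p-1})$. Define $F:\{0,\dots,L\}\to\mathbb Z^{\ell'}$ by listing, for each $j=0,\dots,p-1$, first $n_j$ copies of the function $a\mapsto jL+a$ and then $n_j$ copies of the function $a\mapsto jL+L-a$.*

*The unknowns are indexed by the pairs $(a,f)$, where $0\le a\le L$ and $f$ is a rearrangement of $F(a)$. For each permutation $\pi$ of the $\ell'$ coordinates and each $a<L$, join $(a,\pi F(a))$ to $(a+1,\pi F(a+1))$ by an edge, keeping parallel edges. Let $B$ be the adjacency matrix of this multigraph, and put*

$$D=\rho_J^{-1}\,\mathrm{diag}(B\mathbf 1),\qquad A=D-B .$$

*Assign $(a,f)$ to $S_k$ for the smallest $k$ with $f_k\le\lfloor L/2\rfloor$, and discard empty sets.*

Such an index $k$ exists, since $a$ and $L-a$ both occur among the coordinates of $f$. The matrix $A$ is a symmetric M-matrix. Its Jacobi matrix is $J=\rho_JP$, where $P$ is the transition matrix of the simple random walk on the multigraph.

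**Lemma 5.1.** *Example 5.2 uses at most $\ell'\le2p^2\beta^p$ processors. For every $s$, every $\Omega\ge D$ and all H-compatible splittings,*

$$\Gamma\le pL^2\,\frac{\beta+1}{\beta-1}. \tag{5.2}$$

*If $p=1$, then $\ell'=2$ and $\Gamma\le L^2$. For Jacobi sweeps we also have $\Gamma\le s$.*

*Proof.* For $j<p$ we have $n_j\le1+\beta+\dots+\beta^j\le p\beta^p$, which bounds $\ell'$.

Put $\eta_h=n_{\lfloor h/L\rfloor}$ for $0\le h<pL$, and $\eta_{-1}=n_{-1}=0$. Fix $k$. The coordinate $f_k$ changes by exactly one along each edge. We claim that, at any vertex with $f_k=h<pL$, the fraction of edges that raise $f_k$ is $\eta_h/(\eta_h+\eta_{h-1})$.

The edges at $(a,f)$ correspond to the pairs $(\pi,a')$ with $\pi F(a)=f$, $|a'-a|=1$ and $0\le a'\le L$. There are two cases.

- If $0<a<L$, then $L$ does not divide $h$, so $\eta_h=\eta_{h-1}$. For each $\pi$, one choice of $a'$ raises $f_k$ and the other lowers it.
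- If $a\in\{0,L\}$, then $h=jL$ for some $j$, and $a'$ is unique. Among the coordinates of $F(a)$ that equal $jL$, exactly $n_j$ rise and $n_{j-1}$ fall. The permutations with $\pi F(a)=f$ move each of these coordinates to position $k$ equally often.

This proves the claim. Now define

$$\tau_h=1+\frac2{\eta_h}\sum_{0\le i<h}\eta_i,\qquad U(h)=\sum_{i=h}^{pL-1}\tau_i,$$

and let $u\ge0$ be the vector with entry $U(f_k)$ at $(a,f)$. At a vertex with $f_k=h<pL$, the entry of $u-Pu$ is

$$\frac{\eta_h\tau_h-\eta_{h-1}\tau_{h-1}}{\eta_h+\eta_{h-1}}=1 .$$

By (5.1), $f_k<pL$ throughout $W_k$. Hence $(I-K_k)\Pi_ku\ge\kappa\Pi_k\mathbf 1$, and so $\kappa Z_{k,\infty}\mathbf 1\le U(0)\mathbf 1$. Since $(I-K)\mathbf 1=\kappa(1-\rho_J)\mathbf 1$, formula (4.2) gives

$$\mathcal T\mathbf 1\ge\big(1-(1-\rho_J)U(0)\big)\mathbf 1 .$$

Therefore $\Gamma\le U(0)$.

For $0\le a<L$ we have $\tau_{jL+a}\le1+2a+2L/(\beta-1)$, and the last term can be omitted when $j=0$. Summation gives (5.2), and $U(0)=L^2$ if $p=1$. For Jacobi sweeps, $R_k\mathbf 1=Z_{k,s}\mathbf 1\le s\mathbf 1$, which gives $\Gamma\le s$ in the same way. $\square$

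We can now state the main result.

**Theorem 5.1.** *Let $s,\delta\ge1$ and $\ell\ge2$ be integers, and let $0<\rho_J<1$. Let $\Gamma_*$ be the infimum of the gain of Method 3.1 over*

- *all $H_+$-matrices with symmetrizable comparison matrix and $\rho(J)=\rho_J$,*
- *all weighting matrices and working sets of depth $\delta$ for at most $\ell$ processors, and*
- *all H-compatible splittings with $\mathrm{diag}(M_{k,t})=\Omega=D$.*

*Put*

$$\Theta=\min\Big\{s,\ \delta\coth\frac{\ln\ell}{2\delta}\Big\}.$$

*There is an absolute constant $C$ such that*

$$\Big(1+\frac C{\sqrt{\ln\ell}}\Big)^{-1}\frac\Theta{1+(1-\rho_J)\Theta}\ \le\ \Gamma_*\ \le\ \Big(1+\frac C{\sqrt{\ln\ell}}\Big)\Theta. \tag{5.3}$$

*The same bounds hold if only symmetric M-matrices are admitted.*

*Proof.* Write $\Lambda=\ln\ell$. We use that $x\coth x$ is increasing and that $1\le x\coth x\le1+x$ for $x>0$.

For the lower bound, apply Theorem 4.3 with $\mu=\rho_J$ and $c=2+\sqrt\Lambda$. Since $\nu\le\ell$, we have $T_c\ge\Theta\Lambda/(\Lambda+4c)$. Hence

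$$\Gamma\ge\Big(1-\frac1c\Big)\frac\Lambda{\Lambda+4c}\cdot\frac\Theta{1+(1-\rho_J)\Theta},$$

which has the required form.

For the upper bound, we use Example 5.2 with Jacobi sweeps. Then $\Gamma\le s$, and it remains to compare $\Gamma$ with $\delta\coth(\Lambda/(2\delta))$. Take

$$L=\Big\lceil\frac\delta{\Lambda^2}\Big\rceil,\qquad p=\Big\lceil\frac{\delta+\lfloor L/2\rfloor}L\Big\rceil,\qquad\Lambda'=\ln\frac\ell{2p^2},\qquad\beta=\mathrm e^{\Lambda'/p}.$$

Since $p\le\Lambda^2+2$, we have $0\le\Lambda-\Lambda'=O(\ln\Lambda)$ as $\ell\to\infty$, uniformly in $\delta$. In particular, there is an absolute constant $\ell_0$ such that $\Lambda'\ge\Lambda/2$ for $\ell\ge\ell_0$. For such $\ell$, Lemma 5.1 shows that at most $\ell$ processors are used and that

$$\Gamma\le pL^2\coth\frac{\Lambda'}{2p}\le\frac\Lambda{\Lambda'}\,pL^2\coth\frac\Lambda{2p}.$$

If $L=1$, then $p=\delta$, and this is the desired estimate.

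If $L\ge2$, then $L\le2\delta/\Lambda^2$. It follows that $p\ge\Lambda^2/2$ and $pL\le\delta+\frac32L\le\delta(1+3/\Lambda^2)$. Therefore

$$pL^2\coth\frac\Lambda{2p}\le\frac{2(pL)^2}\Lambda\Big(1+\frac\Lambda{2p}\Big)\le\big(1+O(\Lambda^{-1})\big)\frac{2\delta^2}\Lambda\le\big(1+O(\Lambda^{-1})\big)\,\delta\coth\frac\Lambda{2\delta}.$$

Finally, for $2\le\ell<\ell_0$, take $p=1$ and $L=2\delta$. Then two processors are used, and

$$\Gamma\le4\delta^2\le2(\ln\ell_0)\,\delta\coth\frac{\Lambda}{2\delta}.$$

This case is covered by enlarging $C$. $\square$

Suppose that $\ell\to\infty$ and $(1-\rho_J)s\to0$. By (5.3), the depth that is necessary and sufficient for a worst-case gain of $(1-o(1))s$ is

$$\delta\sim s\quad\text{if } \frac{s}{\ln\ell}\to0,\qquad\qquad\delta\sim\sqrt{\tfrac12\,s\ln\ell}\quad\text{if } \frac{s}{\ln\ell}\to\infty .$$

In particular, both layers used by the TMSM method are needed in the worst case. The saving in data appears with more sweeps, as the last example shows.

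**Example 5.3.** *Let $A$ be the nine-point matrix of the porous dam problem in [17, Example 5.2], which is a symmetric M-matrix. Give each processor a strip of at least $2\delta$ consecutive grid lines. Take $\Omega=D$ and forward or backward Gauss–Seidel splittings.*

Here $\nu\le2$, and an interior processor receives $2\delta$ grid lines per iteration. If $\delta=s$, then (4.3) shows that it receives at least one line per unit of gain, however large $s$ is. If instead $s=\delta^2$ and $(1-\rho_J)s\le1$, then Theorem 4.2 gives $\Gamma\ge s/4$. The processor then receives at most $8/\sqrt s$ lines per unit of gain.

## 6. Concluding Remarks

Two remarks summarize what has and has not been proved.

(1) For nearly singular $H_+$-matrices with symmetrizable comparison matrix, in the sense that $(1-\rho_J)s$ is small, the multi-step method with $\Omega=D$ and diagonal-preserving H-compatible splittings can reduce the volume of communication as well as the number of synchronizations. Theorem 5.1 gives the worst-case trade-off between sweeps, depth and processors, with the exact leading constant as $\ell\to\infty$. Without symmetry, sweeps beyond the depth may give no improvement at all.

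(2) The two sides of (5.3) agree asymptotically only when $\ell$ is large and $(1-\rho_J)\Theta$ is small. The best constant for a fixed small $\ell$ is not determined here. The extremal matrices of Example 5.2 are very large and have vertices of high degree, so particular meshes may allow larger gains. Overrelaxed splittings that are not H-compatible are not covered.
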